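# Correlations of proper delay times in chaotic scattering with broken time-reversal symmetry: From arbitrary coupling to a weak-coupling edge law

Claude

*Autonomous unpublished manuscript*

**Abstract.** All $n$-point correlation functions of the proper delay times are obtained for the random-matrix model of a lossless chaotic system with broken time-reversal symmetry. The number $M$ of channels and their transmission coefficients are arbitrary. The case $n=1$ is the density of Sommers, Savin and Sokolov, and $n=M$ gives the joint distribution. For equivalent non-ideal channels the delay times form a Pfaffian point process with an explicit kernel. If in addition $M\to\infty$ with transmission of order $M^{-3/4}$, the longest delay times converge to a Pfaffian process built from Pearcey-type integrals. We also prove the conjecture of Novaes and Kuipers that the finite self-conjugate Schur moments do not depend on the coupling.

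PACS numbers: 05.45.Mt, 03.65.Nk, 24.60.-k, 73.23.-b

---

Since the work of Wigner and Smith [1], the duration of a collision has been read off from the energy dependence of the scattering matrix. In a chaotic system this duration fluctuates strongly, and its statistics are described by random matrix theory; see [2] for a recent review.

For $M$ open channels the basic object is the matrix $Q=-iS^\dagger\partial S/\partial E$, whose eigenvalues $q_1,\dots,q_M$ are the proper delay times. We use the standard model without absorption,

$$S=\frac{1-i\mathcal K}{1+i\mathcal K},\qquad \mathcal K=\tfrac12V^\dagger\frac1{E-H}V,\qquad V^\dagger V=2\gamma .\tag{1}$$

Here $H$ is an $N\times N$ matrix from the Gaussian unitary ensemble with limiting spectrum $[-2,2]$, and $\gamma=\mathrm{diag}(\gamma_c)>0$. We set $E=0$ and take $N\to\infty$ first. The transmission coefficients $T_c$ enter through $g_c=2/T_c-1=(\gamma_c+\gamma_c^{-1})/2\ge1$. It is convenient to work with the rates $x_c=t_H/q_c$, where $t_H$ is the Heisenberg time.

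At ideal coupling, $g_c=1$, Brouwer, Frahm and Beenakker [3] found the joint distribution of the rates. At arbitrary coupling Sommers, Savin and Sokolov [4] computed the one-point density by supersymmetry, and absorption was later included in that density [5]. Using a reduction to ideal coupling [6], Grabsch, Savin and Texier [7] expressed the law of the symmetrized delay matrix as an integral over $M\times M$ matrices. For equivalent channels, Novaes and Kuipers [8] conjectured formulas for the Schur moments of $Q$. Araujo [9] recently reduced these moments to averages over the unitary group and evaluated the one-row and one-column cases, leaving the self-conjugate conjecture open. To our knowledge, not even the two-point function of the proper delay times has been evaluated at general coupling.

In this Letter we find all the correlation functions

$$R_n(x_1,\dots,x_n)=\Big\langle\sum_{c_1,\dots,c_n\ \mathrm{distinct}}\ \prod_{i=1}^n\delta(x_i-t_H/q_{c_i})\Big\rangle .\tag{2}$$

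The main observation is that the remaining average over the unitary group is a spherical function of $U(M,M)$. Spherical transforms are an established tool for products of random matrices [10], and pseudo-unitary ensembles have recently been used for disordered wires [11].

Our only input from scattering theory is the result of [3]. Denote quantities at $\gamma=1$ by a subscript $0$. In the limit $N\to\infty$, the matrix $S_0$ is Haar distributed on $U(M)$, and $W=t_HQ_0^{-1}$ is independent of it, with density proportional to $(\det W)^Me^{-\mathrm{tr}W}$ on positive matrices.

To pass to arbitrary coupling we follow [6,7]. Equation (1) gives $Q^{-1}=(1+i\mathcal K)(-2\partial_E\mathcal K)^{-1}(1-i\mathcal K)$ and $\mathcal K=\gamma^{1/2}\mathcal K_0\gamma^{1/2}$. Hence

$$t_HQ^{-1}=AWA^\dagger,\qquad A=(1+i\mathcal K)\gamma^{-1/2}(1+i\mathcal K_0)^{-1}=\cosh r+(\sinh r)S_0,\tag{3}$$

where $\gamma=e^{-2r}$, so that $g_c=\cosh2r_c$. Let $\sigma_k$ be the eigenvalues of $\Sigma=A^\dagger A$, and write $\Delta(x)=\det[x_k^{j-1}]$. All our exact results come from the average

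$$Z(s)=\big\langle\det[x_k^{s_j}]_{j,k=1}^M/\Delta(x)\big\rangle,\qquad \mathrm{Re}\,s_j>-M-1 .$$

The symbol $\doteq$ will mean equality up to a factor depending only on $M$. By the Harish-Chandra–Itzykson–Zuber integral, the conditional density of the rates given $\Sigma$ is $\doteq\Delta(x)\det[x_k^M\sigma_j^{-M-1}e^{-x_k/\sigma_j}]/\Delta(\sigma)$. Andréief's identity then gives

$$Z(s)\doteq\prod_j\Gamma(s_j+M+1)\,\big\langle\det[\sigma_k^{s_j}]/\Delta(\sigma)\big\rangle .\tag{4}$$

We evaluate the last average with three classical formulas.

(i) *Gelfand–Naimark* [12]. If $d_j$ is the $j$th leading principal minor of $U^\dagger\Sigma U$ and $d_0=1$, then
$$\int_{U(M)}dU\prod_j(d_j/d_{j-1})^{s_j-M+j}\doteq\frac{\det[\sigma_k^{s_j}]}{\Delta(\sigma)\Delta(s)} .$$

(ii) *Harish-Chandra* [12]. Let $a_r=\begin{pmatrix}\cosh r&\sinh r\\ \sinh r&\cosh r\end{pmatrix}\in U(M,M)$. The spherical function with spectral parameter $(2s_j+1)_j$, evaluated at $a_r$, is the average of $\exp\sum_j2(s_j-M+j)H_j(a_rk)$ over $k\in U(M)\times U(M)$. Here $H_j$ are the Iwasawa coordinates, and the half-sum of positive roots has components $2(M-j)+1$. Explicitly, $e^{2(H_1+\dots+H_j)}$ is the $j$th leading principal minor of the Gram matrix of the columns of $2^{-1/2}a_rk\binom{\mathbf 1}{\mathbf 1}$.

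(iii) *Berezin–Karpelevich* [13]. With $P_s$ the Legendre function, this spherical function is
$$\doteq\frac{\det[P_{s_j}(g_k)]}{\Delta(g)\,\Delta(s)\prod_{i<j}(s_i+s_j+1)} .$$

Take $k=\mathrm{diag}(U,S_0U)$, with $U$ and $S_0$ independent and Haar distributed. The upper block of $a_rk\binom{\mathbf 1}{\mathbf 1}$ is $AU$. The lower block has the same Gram matrix, because the columns span an isotropic subspace. The Gram matrix in (ii) is therefore $U^\dagger\Sigma U$, and the spherical function is the average of (i) over $S_0$. Together with (4) and (iii), this gives

$$Z(s)\doteq\prod_j\Gamma(s_j+M+1)\ \frac{\det[P_{s_j}(g_k)]}{\Delta(g)\prod_{i<j}(s_i+s_j+1)} .\tag{5}$$

The constant is fixed by $Z(0,1,\dots,M-1)=1$. Vanishing denominators are treated by continuity.

At $s_j=j-1-\lambda_j$, the function $Z$ is the average of the Schur polynomial $\mathsf s_\lambda(Q/t_H)$. Thus (5) gives the Schur moments for all partitions $\lambda$ inside the $M\times M$ square, which are the finite ones. For two equivalent channels it yields $\langle(\mathrm{tr}\,Q)^2\rangle/t_H^2=2/T-1+2T/3$, in agreement with the known variance [14].

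Now let $\lambda$ be self-conjugate, with Frobenius coordinates $(a_1,\dots,a_d\,|\,a_1,\dots,a_d)$. The set $\{s_j\}$ is then $\{0,\dots,M-1\}$ with each $a_i$ replaced by $-1-a_i$. No factor $s_i+s_j+1$ with $i<j$ vanishes. Since $P_{-1-a}=P_a$, the determinant in (5) is a constant multiple of $\Delta(g)$. This proves the conjecture of [8] and extends it to nonequivalent channels.

**Corollary.** *In the model (1), for every self-conjugate $\lambda$ inside the $M\times M$ square, $\langle\mathsf s_\lambda(Q)\rangle$ is independent of $T_1,\dots,T_M$.*

We turn to the correlation functions. Introduce the entire function $b(h,x)=e^{-hx}I_0(x\sqrt{h^2-1})$. Laplace's integral for $P_s$ gives, for $h\ge1$ and $\mathrm{Re}\,s>-1$,

$$\int_0^\infty x^sb(h,x)\,dx=\Gamma(s+1)P_s(h),\qquad b(\lambda,-y)=\sum_{m\ge0}P_m(\lambda)\frac{y^m}{m!}.\tag{6}$$

Let $b_*(\cdot,x)$ be the polynomial of degree less than $M$ that interpolates $b(\cdot,x)$ at $g_1,\dots,g_M$, counted with multiplicity. Define

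$$K(x,y)=\frac12\int_{-1}^1b_*(\lambda,x)\,b(\lambda,-y)\,d\lambda=\sum_{m=0}^{M-1}k_m(x)\,y^m.\tag{7}$$

Each $k_m$ is smooth on $[0,\infty)$ and decays exponentially, as do its derivatives. For distinct $g_c$, Lagrange's formula and $b(-\lambda,-y)=b(\lambda,y)$ give

$$K(x,y)=\sum_{c=1}^M b(g_c,x)\,\frac12\int_{-1}^1 b(\lambda,y)\prod_{a\ne c}\frac{g_a+\lambda}{g_a-g_c}\,d\lambda .\tag{8}$$

A hat will denote the Mellin transform, $\hat f(s)=\int_0^\infty x^sf(x)\,dx$. If $\sum_{m<M}c_m(s)P_m$ interpolates $P_s$ at the points $g_c$, then (6) and the orthogonality of the $P_m$ imply

$$\hat k_m(s)=\frac{\Gamma(s+1)\,c_m(s)}{m!\,(2m+1)} .\tag{9}$$

For any function $f$ we have $\prod_k(1+f(x_k))=\det[(1+f(x_k))x_k^{j-1}]/\Delta(x)$. Insert $f(x)=\sum_{i\le n}\epsilon_ix^{a_i}$ with purely imaginary $a_i$, average, and extract the coefficient of $\epsilon_1\cdots\epsilon_n$. The left side gives $\int R_n\prod_i x_i^{a_i}dx_i$. The right side gives a sum over distinct $m_1,\dots,m_n\in\{0,\dots,M-1\}$. Its terms are the values of $Z$ at $(0,\dots,M-1)$ with each $m_i$ replaced by $s_i=m_i+a_i$.

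In (5) this replacement multiplies the determinant by $\det[c_{m_j}(s_i)]_{i,j\le n}$. The other factors that change are

$$\frac{\prod_i\Gamma(s_i+M+1)}{\prod_{i<j}(s_i+s_j+1)\prod_i\prod_{l\notin\{m_j\}}(s_i+l+1)}=\frac{\prod_i\Gamma(s_i+1)\prod_{i,j}(s_i+m_j+1)}{\prod_{i<j}(s_i+s_j+1)},$$

where $0\le l<M$. At $s=m$ this expression equals $\prod_im_i!\,(2m_i+1)\prod_{i<j}(m_i+m_j+1)$. Divide by that value, use (9), and put $u_i=s_i+\frac12$ and $v_j=m_j+\frac12$. We obtain

$$\int R_n\prod_ix_i^{a_i}dx_i=\sum_{m_1,\dots,m_n=0}^{M-1}\frac{\prod_{i,j}(u_i+v_j)}{\prod_{i<j}(u_i+u_j)(v_i+v_j)}\,\det[\hat k_{m_j}(s_i)]_{i,j=1}^n .\tag{10}$$

Terms with repeated $m_j$ vanish. Equation (10) extends to coinciding $g_c$ by continuity.

To invert the transform, let $I_{ij}$ replace $(x_i,x_j)$ by $(\mu x_i,\mu x_j)$ and integrate over $\mu\in(1,\infty)$. Let $J_{ij}$ replace $(y_i,y_j)$ by $(\mu y_i,\mu y_j)$ and integrate over $\mu\in(0,1)$. Take the Mellin transform in the $x_i$ and the coefficient of $\prod_jy_j^{m_j}$. The commuting operators $y_j\partial_{y_j}-x_i\partial_{x_i}$, $I_{ij}$ and $J_{ij}$ then become multiplication by $u_i+v_j$, $(u_i+u_j)^{-1}$ and $(v_i+v_j)^{-1}$, respectively. All integrals converge absolutely for $\mathrm{Re}\,s_i\ge0$. Uniqueness of the Fourier transform in the variables $\ln x_i$ gives our main result.

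**Theorem 1.** *In the model (1), for all $M$, all $T_c\in(0,1]$ and $1\le n\le M$,*

$$R_n(x_1,\dots,x_n)=\prod_{i,j=1}^n\big(y_j\partial_{y_j}-x_i\partial_{x_i}\big)\prod_{i<j}I_{ij}J_{ij}\ \det[K(x_i,y_j)]_{i,j=1}^n\ \Big|_{y=x}.\tag{11}$$

*In particular, $R_M/M!$ is the joint density of the rates.*

The number of integrations in (11) depends on $n$ but not on $M$. Set $K_1=(y\partial_y-x\partial_x)K$. For $n=1$ we get $R_1(x)=K_1(x,x)$. With (8), the distribution $R_1(1/t)/(Mt^2)$ of $t=q/t_H$ is exactly the one found in [4].

For $n=2$, set $K_2=[(x\partial_x+\frac12)^2-(y\partial_y+\frac12)^2]K$. The identity $(u_1+v_2)(u_2+v_1)=(u_1+u_2)(v_1+v_2)+(u_1-v_1)(u_2-v_2)$ and its version with $v_1\leftrightarrow v_2$ give

$$R_2(x_1,x_2)=\det[K_1(x_i,x_j)]_{i,j=1}^2+\int_1^\infty\!d\mu\int_0^1\!d\mu'\,\det[K_2(\mu x_i,\mu'x_j)]_{i,j=1}^2 .\tag{12}$$

From now on the channels are equivalent, $g_c=g>1$. Taylor's formula turns (7) into $K=\sum_{k<M}B_k(g,x)F_k(g,y)$, with the functions of [4],

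$$B_k(h,x)=\frac{(-\partial_h)^k}{k!}\,b(h,x),\qquad F_k(h,y)=\frac12\int_{-1}^1b(\lambda,y)(h+\lambda)^kd\lambda .$$

We shall use two integral representations:

$$b(h,x)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-hx(1-\cos\theta)+ix\sin\theta}d\theta,\qquad \frac12\int_{-1}^1e^{p\lambda}b(\lambda,y)\,d\lambda=\frac{\sin\sqrt{p(2y-p)}}{\sqrt{p(2y-p)}} .\tag{13}$$

The first is the usual integral for $I_0$. The second is the average of $e^{\mathbf n\cdot\mathbf k}$ over unit vectors $\mathbf n\in\mathbb R^3$, with $\mathbf k=(iy,0,p-y)$. Put

$$\Phi(h,x)=(h^2-1)^{M/2}B_M(h,x),\qquad \Psi(h,y)=M(h^2-1)^{-M/2}F_{M-1}(h,y)=\sum_m\Psi_m(h)y^m,$$

and write $\{f,\tilde f\}=(y\partial_y-x\partial_x)f(h,x)\tilde f(h,y)$.

The sum for $\partial_gK$ telescopes to $-\Phi\Psi$. As $h\to\infty$, (13) shows that $B_k$ and $x\partial_xB_k$ are $O(h^{-k-1/2})$ for fixed $x>0$. Also $F_k$ and $y\partial_yF_k$ are $O(h^k)$. Consequently

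$$K_1(x,y)=\int_g^\infty\{\Phi,\Psi\}\,dh.\tag{14}$$

Both $\hat\Phi(h,s)$ and $\Psi_m(h)$ solve the associated Legendre equation

$$\Big[\partial_h(h^2-1)\partial_h-\frac{M^2}{h^2-1}+\frac14\Big]f=z^2f,$$

with $z=u=s+\frac12$ and $z=v=m+\frac12$, respectively. For $\hat\Phi$ this follows from (6). For $\Psi_m$ it follows from (6), by integrating the identity

$$\partial_\lambda(\lambda^2-1)\partial_\lambda(h+\lambda)^{M-1}=\big[(h^2-1)\partial_h^2-2(M-1)h\partial_h+M(M-1)\big](h+\lambda)^{M-1}$$

against $P_m(\lambda)$. The Wronskian $\mathrm{Wr}(f,\tilde f)=(h^2-1)(f\partial_h\tilde f-\tilde f\partial_hf)$ of two solutions thus has derivative $(\tilde z^2-z^2)f\tilde f$. We claim that at $h=g$

$$\mathrm{Wr}(\hat\Phi,\Psi_m)=(u^2-v^2)\,\hat k_m(s),\tag{15}$$

$$\frac{\mathrm{Wr}(\hat\Phi,\hat\Phi')}{u+u'}=(u'-u)\int_1^g\hat\Phi\hat\Phi'dh,\qquad \frac{\mathrm{Wr}(\Psi_m,\Psi_{m'})}{-v-v'}=(v'-v)\int_g^\infty\Psi_m\Psi_{m'}dh,\tag{16}$$

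where $\hat\Phi'$ stands for $\hat\Phi(h,s')$.

In each equation the two sides have the same $g$-derivative. In (16) the first Wronskian vanishes at $h=1$. The second vanishes at infinity, since $\Psi_m=O(h^{-m-1})$. For $-\frac12<\mathrm{Re}\,s<0$ both sides of (15) are $O(g^{\mathrm{Re}\,s-m})$ and tend to zero, because $\partial_h^kP_s=O(h^{\mathrm{Re}\,s-k})$. This proves (15) in that strip, and analyticity extends it to $\mathrm{Re}\,s>-1$.

We also need an algebraic identity, which combines formulas of Sundquist and Okada [15]. Let $w_1,\dots,w_{2n}\in\mathbb C^2$, $\omega_{pq}=\det(w_p,w_q)$ and $(z_{2i-1},z_{2i})=(u_i,-v_i)$. Then

$$\frac{\prod_{i,j}(u_i+v_j)}{\prod_{i<j}(u_i+u_j)(v_i+v_j)}\det\Big[\frac{\omega_{2i-1,2j}}{u_i^2-v_j^2}\Big]=\mathrm{Pf}\Big[\frac{\omega_{pq}}{z_p+z_q}\Big].\tag{17}$$

To prove it, note that by multilinearity each $w_p$ may be taken to be one of the two basis vectors. Both sides vanish unless each basis vector occurs $n$ times. Both sides are skew in the pairs $(v_j,w_{2j})$, so we may assume $w_{2i-1}\ne w_{2i}$ for all $i$.

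Up to sign, the Pfaffian is now a Cauchy determinant, and the determinant on the left is a product of two Cauchy determinants in the squared variables. Each side therefore equals

$$\pm\prod_{p<q,\ w_p=w_q}(z_p-z_q)\Big/\prod_{p<q,\ w_p\ne w_q}(z_p+z_q).$$

The signs agree, because both sides behave as $\prod_i\omega_{2i-1,2i}/(u_i-v_i)$ when all $u_i\to v_i$.

Apply (17) to (10), taking for $w_p$ the vectors $\sqrt{g^2-1}\,(f,\partial_hf)|_{h=g}$ with $f=\hat\Phi(\cdot,s_i)$ for $p=2i-1$ and $f=\Psi_{m_j}$ for $p=2j$. By (14)–(16), the entries of the Pfaffian are the transforms of $-\int_1^g\{\Phi,\Phi\}dh$, of $K_1$, and of $\int_g^\infty\{\Psi,\Psi\}dh$. Each term of the Pfaffian contains every $s_i$ and every $m_j$ once, so the transform can be inverted term by term.

**Theorem 2.** *In the model (1) with $M$ equivalent channels and $0<T<1$, the rates form a Pfaffian point process: $R_n=\mathrm{Pf}[L(x_i,x_j)]_{i,j=1}^n$, where*

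$$L(x,y)=\begin{pmatrix}-\int_1^g\{\Phi,\Phi\}\,dh&\int_g^\infty\{\Phi,\Psi\}\,dh\\[2pt] \int_g^\infty\{\Psi,\Phi\}\,dh&\int_g^\infty\{\Psi,\Psi\}\,dh\end{pmatrix}.\tag{18}$$

This form is well suited to many weak channels. For $M\to\infty$ at fixed large $g$, the density of $Mq/t_H$ was found in [4] to end at $t_+\approx2g+3(g/2)^{1/3}$, with a fine structure of width $g^{1/3}$. We now resolve the individual delay times in this window when $g$ grows like $M^{3/4}$. Define

$$\phi(\zeta)=\int_{\mathbb R}\frac{dk}{\pi\sqrt{2\pi}}\,e^{-(\zeta-k^2)^2/2}\cos\alpha k,\qquad \psi(\zeta)=\int_{\mathbb R}\frac{d\eta}{\sqrt{2\pi}}\,e^{-\eta^2/2}\,\frac{\sin\alpha\sqrt{\zeta-i\eta}}{\sqrt{\zeta-i\eta}},$$

and write $[f,\tilde f]=(\partial_{\xi'}-\partial_\xi)f(\xi+\tau)\tilde f(\xi'+\tau)$.

**Theorem 3.** *In the setting of Theorem 2, let $M\to\infty$ with $M^{3/4}/g\to\alpha\in(0,\infty)$. Define $\xi_c$ by $x_c=\frac M{2g}(1+\xi_c/\sqrt M)$. The correlation functions of the $\xi_c$ converge locally uniformly to $\mathrm{Pf}[L_\alpha(\xi_i,\xi_j)]$, where*

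$$L_\alpha(\xi,\xi')=\frac12\begin{pmatrix}-\int_{-\infty}^0[\phi,\phi]\,d\tau&\int_0^\infty[\phi,\psi]\,d\tau\\[2pt] \int_0^\infty[\psi,\phi]\,d\tau&\int_0^\infty[\psi,\psi]\,d\tau\end{pmatrix}.\tag{19}$$

*The variable $\xi_{\min}$, which corresponds to the longest delay time, converges in distribution, and*

$$\lim_{M\to\infty}\mathrm{Prob}(\xi_{\min}>\xi_0)=\lim_{\ell\to\infty}\sum_{n\ge0}\frac{(-1)^n}{n!}\int_{[-\ell,\xi_0]^n}\mathrm{Pf}[L_\alpha(\xi_i,\xi_j)]\,d^n\xi .\tag{20}$$

The proof rests on uniform estimates. Below, $M$ is large, and $C,c>0$ are constants independent of $M$ that may change from line to line. Let $0<x\le M/g$, so that $x\le CM^{1/4}$. Put $X=2hx=M+\zeta\sqrt M$ and $z=p(X-p)$. Substituting $p=hx(1-\cos\theta)$ in the first formula of (13), and using Cauchy's formula in the second, we get

$$\tilde\Phi\equiv h^MB_M=\int_0^X\varrho(p)\frac{\cos(\sqrt z/h)}{\pi\sqrt{X-p}}\,dp,\qquad \varrho(p)=\frac{p^{M-1/2}e^{-p}}{M!},$$

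$$\tilde\Psi\equiv Mh^{-M}F_{M-1}=M!\oint\frac{dp}{2\pi i}\,\frac{e^p}{p^{M}}\,j(z),\qquad j(z)=\frac{\sin(\sqrt z/h)}{\sqrt z}.$$

The functions $\Phi$ and $\Psi$ differ from these by the factors $(1-h^{-2})^{\pm M/2}$. Both factors tend to $1$ uniformly for $h\ge g/10$, and the factor in $\Phi$ never exceeds $1$. Set

$$\phi_0=M^{3/4}\tilde\Phi,\quad\phi_1=M^{1/4}x\partial_x\tilde\Phi,\quad\psi_0=M^{-1/4}\tilde\Psi,\quad\psi_1=M^{-3/4}x\partial_x\tilde\Psi .$$

We claim that for $\zeta\le1$

$$|\phi_0|+|\phi_1|\le Ce^{-c|\zeta|}\ \ (h\ge1),\qquad|\psi_0|+|\psi_1|\le Ce^{C\sqrt{|\zeta|}}\ \ (h\ge g/10),\tag{21}$$

and that for $\zeta\ge1$

$$|\phi_0|\le\frac C{\sqrt\zeta},\quad|\phi_1|\le\frac C\zeta+\frac C{\sqrt{M\zeta}},\quad|\psi_0|\le C\min\Big(\frac1{\sqrt\zeta},\frac{\sqrt M}\zeta\Big),\quad|\psi_1|\le\frac C\zeta .\tag{22}$$

In $\tilde\Phi$ write $p=M+\eta\sqrt M$. By Stirling's formula, $M\varrho$ and $M^{3/2}\varrho'$ tend to $e^{-\eta^2/2}/\sqrt{2\pi}$ and to its derivative. Both of them, and also $M^{3/2}\varrho/\sqrt p$, are bounded by $Ce^{-c|\eta|}$. Hence

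$$|\phi_0|\le C\int_{-\infty}^\zeta e^{-c|\eta|}(\zeta-\eta)^{-1/2}d\eta,\tag{23}$$

which gives both bounds on $\phi_0$.

For $\phi_1$, take $X-p$ as the integration variable and apply $x\partial_x=X\partial_X$. The term with $\varrho'$ is bounded by $X/M$ times the right side of (23). The term from the cosine is at most

$$M^{1/4}x\int_0^X\varrho\,p^{-1/2}dp\le CM^{-1/2}\int_{-\infty}^\zeta e^{-c|\eta|}d\eta .$$

This proves the bound on $\phi_1$ in (21).

For $\zeta\ge1$, split the integral at $p_0=M+\zeta\sqrt M/2$, and keep $p_0$ fixed when differentiating. The part $p>p_0$ is treated as before. Including its boundary term, it contributes $O(e^{-c\zeta})$. In the part $p<p_0$ we differentiate at fixed $p$. We use $X-p\ge\zeta\sqrt M/2$, $\int_0^\infty\varrho\sqrt p\,dp=1$ and $\int_0^\infty\varrho\,dp\le CM^{-1/2}$. This part contributes at most $CxM^{-1/4}/\zeta+C(X/M)\zeta^{-3/2}$, as required in (22).

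In $\tilde\Psi$ take the contour $p=Me^{i\eta/\sqrt M}$, $|\eta|\le\pi\sqrt M$. Then

$$\psi_0=M^{3/4}\int\nu_M\,j(z)\,d\eta,\qquad\psi_1=M^{1/4}X\int\nu_M\,p\,j'(z)\,d\eta,$$

where $\nu_M(\eta)\to e^{-\eta^2/2}/\sqrt{2\pi}$ and $|\nu_M|\le Ce^{-c\eta^2}$. With $\kappa=|\mathrm{Im}\sqrt z|/h$ we have

$$|j|\le Ce^\kappa\min(h^{-1},|z|^{-1/2}),\qquad|j'|\le Ce^\kappa h^{-1}\min(h^{-2},|z|^{-1}).$$

If $\zeta\le1$ and $h\ge g/10$, then $|z|\le M^{3/2}(|\zeta|+|\eta|)$. So $\kappa\le C\sqrt{|\zeta|+|\eta|}$, which completes (21).

If $\zeta\ge1$, then $h\ge g/2$, $h\ge c\zeta M^{1/4}$ and $|z|\ge M^{3/2}\zeta$. The inequality $|\sqrt{a+\delta}-\sqrt a|\le\sqrt{|\delta|}$, valid for $a\ge0$, gives $|\mathrm{Im}\sqrt z|\le|\eta|\sqrt X+M^{3/4}\sqrt{|\eta|}$. Since $\sqrt X/h=\sqrt{2x/h}\le C$, we get $\kappa\le C(1+|\eta|)$. This completes (22).

Suppose now that $h/g\to1$ and $\zeta$ converges. Then $\sqrt z/h$ tends to $\alpha\sqrt{\zeta-\eta}$ in $\tilde\Phi$ and to $\alpha\sqrt{\zeta-i\eta}$ in $\tilde\Psi$. The same majorants show that $(\phi_0,\phi_1,\psi_0,\psi_1)\to(\phi,\phi',\psi,\psi')$. For $\phi$, substitute $\zeta-\eta=k^2$.

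In (18) put $h=g(1+\tau/\sqrt M)$. Then $\zeta=\xi+\tau+\xi\tau/\sqrt M$ and $(dx/d\xi)\,dh=d\tau/2$. Multiply $L$ on both sides by $\mathrm{diag}(M^{1/2},M^{-1/2})$, which leaves the Pfaffians unchanged. For $\xi,\xi'$ in a compact set, (21) and (22) bound the integrands by $C(1+\tau)^{-3/2}$ for $\tau>0$ and by $Ce^{-c|\tau|}$ for $\tau<0$. Dominated convergence proves (19), locally uniformly.

Hadamard's inequality bounds the $n$th Pfaffian by $C^nn^{n/2}$ on a compact set. Therefore the probability that $[-\ell,\xi_0]$ contains no point converges to the series in (20).

It remains to show that $\xi_{\min}$ is tight. By (14),

$$R_1^{(g)}(x)=R_1^{(g/10)}(x)-\int_{g/10}^g\{\Phi,\Psi\}\big|_{y=x}\,dh .$$

For $\xi<0$ we have $\zeta\le\tau+\xi/10$ throughout this integral. By (21), it contributes at most $Ce^{-c|\xi|}$ to the density of $\xi$.

At coupling $g/10$ we have $\Sigma\ge5/g$. A rate below $M/2g$ then requires an eigenvalue of $W$ below $M/10$. This has probability at most $Ce^{-cM}$, because $W$ is a Wishart matrix with $2M$ degrees of freedom and its lower edge is $(3-\sqrt8)M$ [16]. Hence

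$$\mathrm{Prob}(\xi_{\min}<-\ell)\le Ce^{-c\ell}+CMe^{-cM},$$

and (20) follows.

For the opposite tail, work in the eigenbasis of $\Sigma$, with the smallest eigenvalue $\sigma_{\min}$ first. Then $x_{\min}\le\sigma_{\min}/(W^{-1})_{11}$. The variable $1/(W^{-1})_{11}$ is Gamma distributed with shape $M+1$, so it equals $M+O(\sqrt M)$ in probability. The eigenvalues of $\Sigma$ are $g-\sqrt{g^2-1}\cos\theta_k$, where $\theta_k$ are the eigenphases of a Haar unitary matrix. Since $\min_k|\theta_k|=O(1/M)$ in probability, $2g\sigma_{\min}=1+O(M^{-1/2})$ in probability. Thus $\xi_{\min}$ is bounded above in probability, and the limit law is proper. This proves Theorem 3.

As a check, two saddle points of the integral for $\phi$ coalesce at $\zeta=-3(\alpha/4)^{2/3}$, which is the edge $t_+$ of [4] in the variable $\xi$. We expect (20) to approach, after rescaling, the Tracy–Widom law as $\alpha\to\infty$. As $\alpha\to0$ we expect the law of the squared distance from $E$ to the nearest level of the closed system. These two limits are not proved here.

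To summarize, for broken time-reversal symmetry and no absorption, all correlation functions of the proper delay times follow from the single kernel (8), at any number of channels and any coupling. For equivalent non-ideal channels they are Pfaffians, and at $T\sim M^{-3/4}$ they give the limit law of the longest delay time. The orthogonal and symplectic classes remain open, since we know no analogue of the determinant (iii) for them.

---

[1] E. P. Wigner, Phys. Rev. **98**, 145 (1955); F. T. Smith, Phys. Rev. **118**, 349 (1960).

[2] Y. V. Fyodorov and D. V. Savin, arXiv:2606.10957.

[3] P. W. Brouwer, K. M. Frahm, and C. W. J. Beenakker, Phys. Rev. Lett. **78**, 4737 (1997); Waves Random Media **9**, 91 (1999).

[4] H.-J. Sommers, D. V. Savin, and V. V. Sokolov, Phys. Rev. Lett. **87**, 094101 (2001).

[5] D. V. Savin and H.-J. Sommers, Phys. Rev. E **68**, 036211 (2003).

[6] D. V. Savin, Y. V. Fyodorov, and H.-J. Sommers, Phys. Rev. E **63**, 035202(R) (2001).

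[7] A. Grabsch, D. V. Savin, and C. Texier, J. Phys. A **51**, 404001 (2018); corrigendum, **52**, 479502 (2019).

[8] M. Novaes and J. Kuipers, Phys. Rev. E **108**, 034201 (2023).

[9] I. F. Araujo, arXiv:2610.04170.

[10] M. Kieburg and H. Kösters, Ann. Inst. H. Poincaré Probab. Stat. **55**, 98 (2019).

[11] D. Wang and T. Wolfs, arXiv:2610.27532.

[12] S. Helgason, *Groups and Geometric Analysis* (Academic Press, 1984), Ch. IV.

[13] F. A. Berezin and F. I. Karpelevich, Dokl. Akad. Nauk SSSR **118**, 9 (1958); B. Hoogenboom, Ark. Mat. **20**, 69 (1982).

[14] Y. V. Fyodorov and H.-J. Sommers, J. Math. Phys. **38**, 1918 (1997).

[15] T. Sundquist, J. Algebraic Combin. **5**, 135 (1996); S. Okada, J. Algebra **205**, 337 (1998).

[16] This follows from the convergence of the smallest singular value of a Gaussian matrix together with Gaussian concentration; see K. R. Davidson and S. J. Szarek, in *Handbook of the Geometry of Banach Spaces*, Vol. I (North-Holland, 2001), p. 317.
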